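# Continuity, sparsity and unbiasedness in supersaturated designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an orthogonal design, the SCAD penalty gives an estimator that is continuous, sparse and unbiased for large effects. We study how much of this survives in a supersaturated design (SSD). For a fixed, continuously differentiable concave penalty $p$, a local minimizer that depends continuously on the data and recovers any $s$ large effects can exist only if $p'(\infty)\ge(1-1/s)p'(0)$. This constant is attained. In particular, no continuous choice of SCAD local minimizers recovers all pairs of effects in any SSD. We also bound all estimators that recover $s$ large effects while selecting at most $k$ of the $d>k$ factors. Under normal errors their worst-case variance inflation is at least $k/(k+1-s)$, and the exact optimum for orthogonal designs is $(k+1)/(k+1-s)$. A SCAD iteration with a data-driven threshold comes arbitrarily close to this optimum, and has the oracle property, in most two-level SSDs whose run size exceeds a large multiple of $s\log(ed/s)$.

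*Keywords:* Brouwer degree; Oracle property; Penalized least squares; SCAD; Stability

## 1. Introduction

A supersaturated design (SSD) screens more factors than it has runs (see, for example, Lin, 1993). Its analysis rests on variable selection, and selection can make estimates very sensitive to small changes in the data (Breiman, 1996). Fan and Li (2001) therefore asked that a penalized estimator be continuous, as well as sparse and nearly unbiased for large effects. They showed that the smoothly clipped absolute deviation (SCAD) penalty meets all three requirements in an orthogonal design. On these grounds Li and Lin (2002) adopted SCAD for SSDs, and proved that some local minimizer has the oracle property even when the design is singular. In this paper, we ask whether that local minimizer can be chosen continuously, and how stable any substitute can be.

Later positive results, such as those of Zhang (2010) and Loh and Wainwright (2017), use restricted forms of convexity to obtain uniqueness or continuity of solutions in a restricted region. They do not give a continuous estimator on the whole sample space. On the negative side, Kainen et al. (1999) showed that best approximation from certain nonconvex sets is discontinuous. This concerns global minimizers. Xu et al. (2012) derived a conflict between sparsity and algorithmic stability from duplicated predictors, and Liu and Barber (2020) found limits on the optimization guarantees of continuous thresholding operators. Cohen et al. (2022) obtained Lipschitz decoders for sparse vectors from an extension theorem, with no requirement that the output be sparse. Our bounds apply to every singular design, and cover all local minimizers or all estimators. To our knowledge, neither the obstruction for local minimizers nor the sharp constants have been obtained before.

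Section 2 states three lower bounds and introduces an estimator based on iterative thresholding. Section 3 shows by examples how sharp the bounds are. Section 4 contains the proofs, and Section 5 concludes.

## 2. Stability of variable selection

### 2.1. Preliminary

Consider the model $y=X\beta+\varepsilon$ with $\varepsilon\sim N(0,\sigma^2I_n)$, where each of the $d$ columns of $X$ has squared length $n$. Put $A=X/\sqrt n$ and $w=y/\sqrt n$. An estimator $\hat\beta$ is a measurable function of $w$. The penalized least squares criterion is

$$Q(\beta)=\tfrac12\|w-A\beta\|^2+\sum_{j=1}^d p(|\beta_j|). \tag{2.1}$$

The SCAD penalty, with parameters $\lambda>0$ and $a>2$, has $p(0)=0$ and $p'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$. The customary choice is $a=3.7$.

A vector is *$s$-sparse* if it has at most $s$ nonzero components; throughout, $s\ge1$. Write $A_j$ for a column of $A$ and $A_S$ for the columns in $S$. We call $S$ *estimable* if these columns are linearly independent. In that case $A_S^+w$ denotes the least squares estimate in model $S$, padded with zeros. The design is *singular* if $\operatorname{rank}A<d$, as is true of every SSD.

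We use two measures of instability. The first is the Lipschitz constant $L(\hat\beta)$ of $w\mapsto\hat\beta(w)$. The second, which also makes sense for discontinuous estimators, is the variance inflation

$$V(\hat\beta)=\frac n{\sigma^2}\sup_{\beta\in\mathbb R^d}\ \sup_{\|c\|=1}\operatorname{var}_\beta(c^{\mathrm T}\hat\beta).$$

It is taken to be infinite if a second moment does not exist. The Gaussian Poincaré inequality (Chen, 1982) gives $V\le L^2$. In an orthogonal design, least squares has $V=1$, and SCAD with $a=3.7$ has $V\le(2.7/1.7)^2<2.53$.

The following conditions will be used.

**(C1)** For every $s$-sparse $\beta$ and every $\zeta>0$,
$$\liminf_{t\to\infty}P_{t\beta}\{\|\hat\beta/t-\beta\|\le\alpha\|\beta\|+\zeta\}>0.$$
Here $\alpha=0$ unless stated otherwise.

**(C2)** $\hat\beta(w)$ is $k$-sparse for every $w$.

**(C3)** There are estimable sets $\hat S(w)$ such that $\hat\beta(w)-A_{\hat S(w)}^+w$ is bounded in $w$.

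When (C1) holds with $\alpha=0$, we say that $\hat\beta$ *recovers $s$ large effects*. This is a weak form of unbiasedness. It holds if every model of size $s$ is estimable and, for large effects, $\hat\beta$ equals least squares in the true model with probability bounded away from zero. Condition (C2) limits the number of factors retained.

Condition (C3) holds for least squares after any selection of an estimable model, including stepwise regression, AIC and BIC. It also holds for stationary points of SCAD or LASSO within such a model, when $\lambda$ is fixed.

### 2.2. Lower bounds

The slope $p'(0)$ sets the threshold below which effects are removed, while $p'(\infty)=\lim_{t\to\infty}p'(t)$ governs the bias of large effects. Our first result shows that continuity ties the two together in a singular design.

**Theorem 1.** *Let the design be singular. Let $p$ be a fixed nondecreasing, concave and continuously differentiable function on $[0,\infty)$ with $p'(0)>0$. Suppose that $\hat\beta$ is continuous, satisfies* (C1), *and is a local minimizer of* (2.1) *for every $w$. Then*

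(a) (Any design). $p'(\infty)\ge(1-1/s)\,p'(0)$;

(b) (Two-level designs). *If $X$ has entries $\pm1$ and no two columns are equal up to sign, then also $p'(\infty)\ge p'(0)/2$.*

SCAD, the minimax concave penalty of Zhang (2010) and the hard thresholding penalty all have $p'(\infty)=0$. Whatever their fixed parameters, no continuous choice of local minimizers recovers two large effects in an SSD. In the designs of Part (b), none recovers even one. Example 1 shows that the constant in Part (a) is attained for every $s$.

The next result does not assume continuity.

**Theorem 2.** *In a singular design, every estimator satisfying* (C1) *and* (C3) *has $V(\hat\beta)\ge s$. If moreover $|\hat S(w)|<\operatorname{rank}A$ for all $w$, then $V(\hat\beta)=\infty$.*

We now consider arbitrary estimators, including those with a data-driven tuning parameter. Define

$$\Lambda_k=\Big(\frac{k+1}{k+1-s}\Big)^{1/2}.$$

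**Theorem 3.** *Let $s\le k<d$ and $0\le\alpha<1$. For an arbitrary design, take any set $J$ of $k+1$ columns, and let $\gamma$ be the smallest eigenvalue of $A_J^{\mathrm T}A_J$. Every estimator satisfying* (C1) *with this $\alpha$ and* (C2) *has*

$$L(\hat\beta)^2\ge V(\hat\beta)\ge(1-\alpha)^2\,\frac{k}{k+1-\gamma}\,\Lambda_k^2\ge\frac{(1-\alpha)^2k}{k+1-s}. \tag{2.2}$$

*For an orthogonal design, the minima of both $V$ and $L^2$ over these estimators equal $(1-\alpha)^2\Lambda_k^2$.*

Thus, with $\alpha=0$, retaining at most $s$ factors inflates the variance of some linear combination by a factor of at least $s$. Bounded inflation requires $k+1-s$ to be at least proportional to $s$. In an orthogonal design, allowing a relative error $\alpha$ gains no more than multiplying the estimator by $1-\alpha$.

### 2.3. Iterative thresholding

#### 2.3.1. A data-driven threshold

For $u\in\mathbb R^d$, order the absolute components as $|u|_{(1)}\ge\dots\ge|u|_{(d)}$, and set

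$$\tau_k(u)=\frac1{k+1-s}\sum_{i=s+1}^{k+1}|u|_{(i)},\qquad T_k(u)_j=\operatorname{sgn}(u_j)\{|u_j|-\tau_k(u)\}_+ .$$

Since $\tau_k(u)\ge|u|_{(k+1)}$, the vector $T_k(u)$ is $k$-sparse. Also $T_k(u)=u$ when $u$ is $s$-sparse.

The univariate SCAD rule of Fan and Li (2001), with threshold $\tau$, is

$$g(x;\tau)=\begin{cases}\operatorname{sgn}(x)(|x|-\tau)_+,&|x|\le2\tau,\\ \{(a-1)x-\operatorname{sgn}(x)a\tau\}/(a-2),&2\tau<|x|\le a\tau,\\ x,&|x|>a\tau.\end{cases}$$

For a working model size $K$ with $s\le K<d$, define $G(u)_j=g(u_j;\max\{\lambda,\tau_K(u)\})$. The vector $G(u)$ is $K$-sparse.

#### 2.3.2. The estimator

Starting from any $K$-sparse vector, iterate

$$b\leftarrow G\{b+A^{\mathrm T}(w-Ab)\}. \tag{2.3}$$

Iterations of this form were studied by Blumensath and Davies (2009) and She (2009). Wang et al. (2015) used a single order statistic as the threshold. Averaging the order statistics is what gives the optimal constant here.

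Let $\delta_m=\max_{|S|\le m}\|A_S^{\mathrm T}A_S-I\|$, in operator norm.

**Theorem 4.** *Let $\ell=\Lambda_K(a+\sqrt a)/(a-2)$ and $\delta=\delta_{4K+2}$, and suppose that $\ell\delta<1$. For every $w$, iteration* (2.3) *converges geometrically to its unique fixed point $\hat b$. For $s\le k<d$, the estimator $\hat\beta=T_k(\hat b)$ satisfies* (C1) *and* (C2), *and has the following properties.*

(a) (Continuity). $L(\hat\beta)\le\Lambda_k\,\ell\sqrt{1+\delta}\,/(1-\ell\delta)$.

(b) (Oracle property). *If $\beta$ is $s$-sparse and its nonzero components have absolute value at least $(a+1)\lambda$, then $\hat\beta$ equals the least squares estimate in the true model with probability at least $1-2d\exp\{-(1-\delta)n\lambda^2/(2\sigma^2)\}$.*

The fixed point $\hat b$ is a coordinatewise minimizer of the SCAD criterion, with a tuning parameter determined by the data. This dependence on the data is how it escapes Theorems 1 and 2. No stepwise initial value is needed.

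## 3. Examples

**Example 1 (Simplex design).** Let $n=2s$ and $d=2s+1$, and take the columns of $A$ to be the vertices of a regular simplex. Then $A^{\mathrm T}A=\kappa(I-\mathbf 1\mathbf 1^{\mathrm T}/d)$ with $\kappa=d/(2s)$. Let

$$p(t)=(1-1/s)\lambda t+p_{\mathrm{SCAD}}(t)/s,\qquad a=3.7,$$

so that $p'(\infty)=(1-1/s)p'(0)$. We construct a continuous local minimizer satisfying (C1).

Let $u$ be the minimum norm solution of $Au=w$, and let $m$ be the median of its components. Then

$$Q(\beta)=\min_t\sum_j\{\tfrac\kappa2(u_j-t-\beta_j)^2+p(|\beta_j|)\}.$$

The slope of $p'$ is at least $-c$, where $c=1/(2.7s)<1/(2s)$. Hence $\kappa(x-b)^2/2+p(|b|)$ has a unique minimizer $b=\eta(x)$, which is continuous in $x$. Its minimum value $\rho(x)$ has derivative $\psi(x)=\kappa\{x-\eta(x)\}$.

The function $\psi$ is odd. It equals $\kappa x$ on $[0,\lambda/\kappa]$, equals $\lambda$ on $[\lambda/\kappa,\lambda/\kappa+\lambda]$, and thereafter lies in $[(1-1/s)\lambda,\lambda]$. Its slope is at least $-c/(1-c/\kappa)>-\kappa/(2s)$.

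Put $R(t)=\sum_j\rho(u_j-t)$. On the interval $|t-m|\le\lambda/\kappa$, the median contributes slope $\kappa$ to $R'$, which outweighs the other $2s$ terms. So $R'$ is strictly increasing there. For $\lambda/\kappa\le t-m\le\lambda/\kappa+\lambda$, the median, the $s$ lower components and the $s$ upper components give

$$R'(t)\ge\lambda+s(1-1/s)\lambda-s\lambda=0.$$

Symmetrically, $R'\le0$ on the corresponding interval to the left. Therefore $R'$ has a unique zero $\hat t$ with $|\hat t-m|\le\lambda/\kappa$, and $\hat t$ is a local minimizer of $R$. By uniqueness and compactness, $\hat t$ is continuous in $w$.

Set $\hat\beta_j=\eta(u_j-\hat t)$, and let $t(\beta)$ be the mean of the components of $u-\beta$. The equation $R'(\hat t)=0$ says that $t(\hat\beta)=\hat t$. Hence, for $\beta$ near $\hat\beta$,

$$Q(\beta)\ge R\{t(\beta)\}\ge R(\hat t)=Q(\hat\beta).$$

Finally, $\hat\beta$ is within a bounded distance of $u-m\mathbf1$. The latter is Lipschitz in $w$, and equals $\beta$ when $w=A\beta$ with $\beta$ $s$-sparse. So (C1) holds, and **Theorem 1(a) is attained**.

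The estimator $u-m\mathbf1$ is itself least squares on a set of $2s$ columns. Each such set has smallest Gram eigenvalue $1/(2s)$, so Lemma 1 below gives $V\le L^2\le2s$. The bound in Theorem 2 is therefore sharp within a factor of two.

**Example 2 (Two-level SSDs).** Fix $0<\zeta<1$. Choose $a$ large, an integer $M\ge1/\zeta$ large, and $\delta^*\le\min(\zeta,1/4)$ small, all depending only on $\zeta$. With $K=Ms$ we have $\Lambda_K^2\le M/(M-1)$. We can thus arrange that $\ell\delta^*<1$ and $\ell^2(1+\delta^*)/(1-\ell\delta^*)^2\le1+\zeta$.

Theorem 9.2 of Foucart and Rauhut (2013) states that a matrix of independent random signs has $\delta_m\le\delta^*$ with probability at least $1-\epsilon$, provided that

$$n\ge C_0(\delta^*)^{-2}\{m\log(ed/m)+\log(2/\epsilon)\},$$

where $C_0$ is an absolute constant. Hence there are $C,c>0$, depending only on $\zeta$, such that for $d>n\ge Cs\log(ed/s)$, all but a fraction $2e^{-cn}$ of two-level designs have $\delta_{4K+2}\le\delta^*$.

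For such a design, $k/(k+1-\gamma)\ge1-(1-\gamma)/k\ge1-\zeta$. Indeed, $1-\gamma\le\delta^*$ when $k\le K$, and $1/k\le\zeta$ otherwise. Theorems 3 and 4 now give, for every $s\le k<d$,

$$(1-\zeta)\frac{k+1}{k+1-s}\le\inf V\le\inf L^2\le(1+\zeta)\frac{k+1}{k+1-s},$$

where the infima are over estimators satisfying (C1) and (C2). With $\lambda=2\sigma(\log d/n)^{1/2}$, the failure probability in Theorem 4(b) is at most $2d^{-1/2}$.

For $k=2s$, the proposed estimator has $V<2(1+\zeta)$. On the same design, every estimator satisfying (C1) and (C3) has $V\ge s$.

## 4. Proofs

We first establish five lemmas. Let $H$ be the column space of $A$. Changing the sign of a column together with its coefficient preserves all hypotheses, and we do so freely.

**Lemma 1.** *Let $f$ be a continuous map between Euclidean spaces. Suppose that at each point it is within $C\ge0$ of one of $N$ given affine maps, each with Lipschitz constant at most $L_0$. Then $\|f(w)-f(w')\|\le L_0\|w-w'\|+2NC$.*

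**Proof.** The sets on which the respective affine maps are within $C$ of $f$ are closed and cover the segment from $w$ to $w'$. Start at $w$. Choose a set containing points arbitrarily close ahead of the current point; being closed, it also contains the current point. Move to its last point on the segment, and repeat. No set is chosen twice, and each move changes $f$ by at most $L_0$ times its length plus $2C$. □

The next lemma uses the inequality of Chapman and Robbins (1951). See Derumigny and Schmidt-Hieber (2023) for its use in other bias–variance bounds.

**Lemma 2.** *If $V=V(\hat\beta)<\infty$, there are $t_i\to\infty$ and a $\sqrt V$-Lipschitz map $F:H\to\mathbb R^d$ such that, with $\xi=\varepsilon/\sqrt n$,*

$$\hat\beta(t_iw+\xi)/t_i\to F(w)\quad\text{in probability, for every }w\in H. \tag{4.1}$$

*Under* (C1), *$\|F(A\beta)-\beta\|\le\alpha\|\beta\|$ for $s$-sparse $\beta$. Under* (C2), *$F(w)$ is $k$-sparse. Under* (C3), *$F(w)=A_S^+w$ for some $S$ in the range of $\hat S$.*

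**Proof.** Let $M(\mu)=E\hat\beta(\mu+\xi)$ for $\mu\in H$. For a unit vector $c$ and $h\in H$, the difference $c^{\mathrm T}\{M(\mu+h)-M(\mu)\}$ is the covariance of $c^{\mathrm T}\hat\beta$ with the likelihood ratio. By the Cauchy–Schwarz inequality,

$$\|M(\mu+h)-M(\mu)\|^2\le(V\sigma^2/n)\{\exp(n\|h\|^2/\sigma^2)-1\}.$$

Subdividing the segment into ever smaller pieces shows that $M$ is $\sqrt V$-Lipschitz. By the Arzelà–Ascoli theorem, the maps $w\mapsto M(tw)/t$ converge along some sequence $t_i\to\infty$ to a $\sqrt V$-Lipschitz map $F$.

Since $E\|\hat\beta(tw+\xi)-M(tw)\|^2\le dV\sigma^2/n$, (4.1) follows. The limit is nonrandom, which gives the assertion under (C1). The other two assertions hold because the set of $k$-sparse vectors is closed and there are finitely many models. □

**Lemma 3.** *Let $f:[0,\infty)^m\to\mathbb R^m$ be continuous, with $\min_jf_j(x)\le0$ for all $x$.*

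(a) *There is a nonzero $x\ge0$ such that $f_j(x)\le0$ whenever $x_j>0$.*

(b) *Let $1\le s<m$ and $0\le\alpha<1$. Suppose that $\|f(z)-z\|\le\alpha\|z\|$ for all $s$-sparse $z\ge0$, and that $\|f(z)-f(z')\|\le L_0\|B(z-z')\|$ for all $z,z'\ge0$. Here $B$ has unit columns and $B^{\mathrm T}B$ has smallest eigenvalue $\gamma$. Then*

$$L_0^2\ge(1-\alpha)^2\,\frac m{m-\gamma}\cdot\frac{m-1}{m-s}.$$

**Proof.** For Part (a) we use the fixed point argument for variational inequalities (Hartman and Stampacchia, 1966). Let $\Pi$ be the Euclidean projection onto the probability simplex. By Brouwer's theorem, $x=\Pi\{x-f(x)_+\}$ for some $x$ in the simplex. Thus $f(x)_+^{\mathrm T}(x'-x)\ge0$ for all $x'$ in the simplex. Taking for $x'$ the $j$th vertex, where $f_j(x)\le0$, gives $f(x)_+^{\mathrm T}x=0$. This proves Part (a).

For Part (b), let $U$ be the support of this $x$, and let $q=|U|$. Every $z\ge0$ supported in $U$ has $\|z-f(x)\|\ge\|z\|$. Taking $z=x$ shows that $q>s$.

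Now let $S$ be a uniformly random $s$-subset of $U$, and let $z$ equal $(q/s)x$ on $S$ and zero elsewhere. Then

$$(1-\alpha)\|z\|\le\|f(z)-f(x)\|\le L_0\|B(z-x)\|. \tag{4.2}$$

We have $Ez=x$ and $E\|z\|^2=(q/s)\|x\|^2$. With $c=(q-s)/s$, we also have $\operatorname{var}z_j=cx_j^2$ and $\operatorname{cov}(z_i,z_j)=-cx_ix_j/(q-1)$ for $i\ne j$. Therefore

$$E\|B(z-x)\|^2=\frac c{q-1}(q\|x\|^2-\|Bx\|^2)\le\frac{c(q-\gamma)}{q-1}\|x\|^2.$$

Squaring (4.2) and taking expectations gives

$$L_0^2\ge(1-\alpha)^2\frac q{q-\gamma}\cdot\frac{q-1}{q-s}.$$

Both fractions are nonincreasing in $q$, and $q\le m$. □

The *orthant* of a vector is the closure of the set of vectors having the same support and signs.

**Lemma 4.** *Let the design be singular and let $F:H\to\mathbb R^d$ be continuous. Suppose that each $F(w)$ equals $A_S^+w$ for some estimable $S$, and that $F(A\beta)=\beta$ for all $s$-sparse $\beta$. Put $Z=F(H)$. Then*

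(a) *$AF(w)=w$ on $H$, so that $Z=\{\beta:F(A\beta)=\beta\}$;*

(b) *$Z$ contains the orthant of each of its points;*

(c) *after sign changes, there is a set $J$ with $|J|\ge s+1$ such that $Z$ contains every vector supported on a proper subset of $J$, but no vector that is positive throughout $J$.*

**Proof.** At each point, $AF$ agrees with one of finitely many orthogonal projections. By Lemma 1 it is 1-Lipschitz. A 1-Lipschitz map of a Euclidean space that fixes two points also fixes the segment between them. Since $AF$ fixes every line $\mathbb RA_j$, it fixes their convex hull $H$. This proves Part (a).

Let $\beta\in Z$, and let $\beta'$ be a nearby vector with the same support and signs. By continuity, the support of $F(A\beta')$ contains that of $\beta'$. So $F(A\beta')-\beta'$ is a null vector of $A$ supported on an estimable set, and hence is zero. Thus $Z$ is relatively open in the convex set of vectors with this support and these signs. As $Z$ is also closed, Part (b) follows.

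Since $A$ is singular, $Z\ne\mathbb R^d$. Choose $\beta\notin Z$ whose support $J$ is as small as possible, and change signs to make it positive on $J$. Then $|J|>s$, and all vectors with smaller support lie in $Z$. A vector positive throughout $J$ has $\beta$ in its orthant, so by Part (b) it is not in $Z$. □

**Lemma 5.** *The map $T_k$ is $\Lambda_k$-Lipschitz, and $G$ is $\ell$-Lipschitz.*

**Proof.** Both maps are continuous and piecewise affine. By Lemma 1, it suffices to bound the linear part of a piece in force at each point $u$.

Consider $G$. If $\tau_K(u)\le\lambda$, the linear part is diagonal, with entries between $0$ and $(a-1)/(a-2)\le\ell$.

Otherwise, let $I$ index the $s$ largest absolute components, and let $R$ index the next $r=K+1-s$. After sign changes, the linear part sends $h$ to the vector with components $D_j(h_j-\omega_j\bar h)$ on $I\cup R$ and zero elsewhere. Here $\bar h$ is the mean of $h_R$, $0\le D_j\le(a-1)/(a-2)$, and $\omega_j\in\{1,a/(a-1),0\}$. The value $\omega_j=0$ occurs only if $|u_j|>a\tau_K(u)$, and so for at most $r/a$ indices in $R$.

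On $I\cup R$ write $h-\bar h\omega=e+e'$, where

$$e=(h_I-\bar h\omega_I,\ h_R-\bar h\mathbf1),\qquad e'=(0,\ \bar h(\mathbf1-\omega_R)).$$

With $\nu=a/(a-1)$, the Cauchy–Schwarz inequality gives

$$\|e\|^2\le\nu^2(1+s/r)(\|h_I\|^2+r\bar h^2)+\|h_R-\bar h\mathbf1\|^2\le\nu^2\Lambda_K^2\|h\|^2.$$

Moreover,

$$\|e'\|^2\le r\bar h^2\{a^{-1}+(a-1)^{-2}\}\le a(a-1)^{-2}\|h\|^2.$$

The linear part therefore has norm at most $(a\Lambda_K+\sqrt a)/(a-2)\le\ell$. For $T_k$, the same calculation applies with $K=k$, $D_j\le1$, $\omega_j=\nu=1$ and $e'=0$. □

**Proof of Theorem 1.** Put $\lambda=p'(0)$ and $\theta=p'(\infty)/\lambda$. We may assume that $\theta<1$. Then the set $\mathcal T$ of points $t>0$ such that $p$ is affine on no neighbourhood of $t$ is nonempty. Its infimum $t_*$ satisfies $p'(t_*)=\lambda$. Local minimality gives

$$\|A^{\mathrm T}(w-A\hat\beta)\|_\infty\le\lambda,\qquad A_j^{\mathrm T}(w-A\hat\beta)=\operatorname{sgn}(\hat\beta_j)p'(|\hat\beta_j|)\ \text{ if }\hat\beta_j\ne0. \tag{4.3}$$

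*Step 1: the large components form an estimable model.* Fix $t_0\in\mathcal T$. Let $D$ be a minimal dependent set of columns, and let $v$ be a null vector of $A$ with support $D$.

Suppose that $|\hat\beta_j(w)|\ge t_0$ for all $j\in D$. The function $t\mapsto\sum_{j\in D}p(|\hat\beta_j+tv_j|)$ is concave near $0$ and has a local minimum there, so it is locally constant. Each summand is concave, and must therefore be locally affine. It follows that $|\hat\beta_j(w)|\ne t_0$ for all $j\in D$.

The set $\{w:\min_{j\in D}|\hat\beta_j(w)|\ge t_0\}$ is thus both open and closed. If it were all of $\mathbb R^n$, each $\hat\beta_j$ with $j\in D$ would have constant sign. This contradicts (C1) for a single effect of the opposite sign, so the set is empty.

Consequently, $\hat S(w)=\{j:|\hat\beta_j(w)|>t_0\}$ is always estimable. The other components are bounded, so (4.3) yields a constant $C$ with

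$$\|\hat\beta(w)-A_{\hat S(w)}^+w\|\le C\quad\text{for all }w. \tag{4.4}$$

By Lemma 1, $\|\hat\beta(w)-\hat\beta(w')\|\le C'(1+\|w-w'\|)$ for some $C'$. Hence $V<\infty$, and Lemmas 2 and 4 apply. Fix the resulting $t_i$, $F$ and $Z$. The same inequality and (4.1) show that, for $w\in H$,

$$\hat\beta(t_iw+h)=t_iF(w)+o(t_i),\quad\text{uniformly for bounded }h. \tag{4.5}$$

*Step 2: all combinations of penalty slopes occur.* Call an orthant contained in $Z$ *full* if its support $S$ has size $\operatorname{rank}A$. We claim that, for a full orthant with signs $\epsilon_j$,

$$r\in H,\quad\epsilon_jA_j^{\mathrm T}r\in[\theta,1]\ \ (j\in S)\quad\Longrightarrow\quad\|A^{\mathrm T}r\|_\infty\le1. \tag{4.6}$$

We may take all $\epsilon_j=1$. Let $q\in(t_*,\infty)^S$, and choose $t_0\in\mathcal T$ below every $q_j$. For $x\in\mathbb R^S$ define $\phi(x)=\hat\beta_S(A_Sx)$, and let $\Omega$ be the open set $\phi^{-1}\{(t_0,\infty)^S\}$. Since $S$ is a maximal estimable set, $\hat S(A_Sx)=S$ on $\Omega$. By (4.4), $\|\phi(x)-x\|\le C$ on the closure of $\Omega$.

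By (4.5), for large $i$ the set $\Omega$ contains the closed ball of radius $C+1$ about $q_0=t_i\mathbf1$, and $t_i>t_0$. All solutions of $\phi(x)=q_0$ lie inside this ball. On its boundary, the linear homotopy from $\phi$ to the identity avoids $q_0$.

Let $\Omega'$ be the intersection of $\Omega$ with a sufficiently large open ball about the origin. Excision and homotopy invariance of the Brouwer degree (Deimling, 1985, Chapter 1) give $\deg(\phi,\Omega',q_0)=1$. The image $\phi(\partial\Omega')$ avoids the segment from $q_0$ to $q$: on $\partial\Omega$ some component of $\phi$ equals $t_0$, and on the large sphere $\|\phi\|$ is too large. Hence $\deg(\phi,\Omega',q)=1$, and $\hat\beta_S(w)=q$ for some $w\in H$.

Applying (4.3) at this $w$ proves (4.6) for the unique $r\in H$ with $A_j^{\mathrm T}r=p'(q_j)/\lambda$ for $j\in S$. As $q$ varies, these vectors of slopes are dense in $[\theta,1]^S$. The claim follows.

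*Step 3: comparison of two weighted norms.* For weights $\pi_j^\pm\in\{\theta,1\}$, put

$$N(\beta)=\sum_j\{\pi_j^+(\beta_j)_++\pi_j^-(-\beta_j)_+\}.$$

The images under $A$ of the finitely many orthants in $Z$ cover $H$. Those of the full orthants are closed and the others are nowhere dense, so the full orthants suffice. On the image of a full orthant, $N\{F(w)\}=r^{\mathrm T}w$ with $r$ as in (4.6). Lemma 1, applied along a line, gives

$$|N\{F(w+tA_l)\}-N\{F(w)\}|\le|t|\qquad(w\in H,\ 1\le l\le d). \tag{4.7}$$

Take $J$ from Lemma 4(c), and apply Lemma 3(a) to $f(x)=F_J(A_Jx)$. We obtain a nonzero $x\ge0$ supported in $J$ such that $b=F(Ax)$ is nonpositive on the support of $x$. That support is all of $J$, since otherwise $x\in Z$ and $b=x$.

Let $x_l>0$ be the smallest component of $x$ on $J$, and obtain $z$ from $x$ by setting it to zero. Then $F(Az)=z$ and $\|z\|_1\ge(|J|-1)x_l$.

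Use (4.7) between $Az$ and $Ax$ twice. First give weight 1 to the positive parts on $J$ and weight $\theta$ to everything else. Then exchange the two weights. This gives

$$\|z\|_1-\theta\|b\|_1\le x_l,\qquad\|b\|_1-\theta\|z\|_1\le x_l. \tag{4.8}$$

Adding $\theta$ times the second inequality to the first yields $(1-\theta)\|z\|_1\le x_l$. Therefore

$$(1-\theta)(|J|-1)\le1. \tag{4.9}$$

Since $|J|\ge s+1$, Part (a) follows.

For Part (b), suppose that $|J|=2$. The two columns in $J$ are not opposite, so they agree in some run. The equation $Xb=Xx$ for that run gives $\|b\|_1\ge\|x\|_1=\|z\|_1+x_l$. This contradicts the second inequality in (4.8), because $\theta<1$. Thus $|J|\ge3$, and (4.9) gives $\theta\ge1/2$. □

**Proof of Theorem 2.** Suppose that $V<\infty$. Take $F$ from Lemma 2 and $J$ from Lemma 4(c). Apply Lemma 3(b) to $f(x)=F_J(A_Jx)$, with $B=A_J$, $m=|J|$, $\alpha=0$, and with $m-1$ in place of $s$. It gives $V\ge m-1\ge s$.

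If all selected models had size less than $\operatorname{rank}A$, Lemmas 2 and 4(a) would express $H$ as a finite union of proper subspaces. This is impossible, so in that case $V=\infty$. □

**Proof of Theorem 3.** Suppose that $V<\infty$, and take $F$ from Lemma 2. By (C2), at least one of the $k+1$ components of $f(x)=F_J(A_Jx)$ vanishes. Lemma 3(b), with $B=A_J$ and $L_0=\sqrt V$, gives (2.2).

For an orthogonal design, $\gamma=1$. The estimator $(1-\alpha)T_k(A^{\mathrm T}w)$ satisfies (C1) and (C2), and attains the bound by Lemma 5. □

**Proof of Theorem 4.** Let $b,b'$ be $K$-sparse, and put $u=b+A^{\mathrm T}(w-Ab)$ and $u'=b'+A^{\mathrm T}(w'-Ab')$. Let $E$ consist of the supports of $b$ and $b'$, together with the indices of the $K+1$ largest absolute components of each of $u$ and $u'$. Then $|E|\le4K+2$. Setting the components outside $E$ to zero changes neither $G(u)$ nor $G(u')$. By Lemma 5,

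$$\|G(u)-G(u')\|\le\ell\|(u-u')_E\|\le\ell\delta\|b-b'\|+\ell\sqrt{1+\delta}\,\|w-w'\|. \tag{4.10}$$

For $w=w'$, this shows that (2.3) is a contraction of the closed set of $K$-sparse vectors. Hence it has a unique fixed point, and the convergence is geometric. Applying (4.10) to two fixed points, and then Lemma 5 to $T_k$, proves Part (a). Condition (C2) holds by construction.

Let $S$ be the true support, with $|S|\le s$, and let $b^o=A_S^+w$. Suppose that

$$\min_{j\in S}|b_j^o|\ge a\lambda,\qquad\max_{j\notin S}|A_j^{\mathrm T}(w-Ab^o)|\le\lambda. \tag{4.11}$$

Then $u=b^o+A^{\mathrm T}(w-Ab^o)$ agrees with $b^o$ on $S$, and $\tau_K(u)\le\lambda$. So $G(u)=b^o$. By uniqueness $\hat b=b^o$, and hence $\hat\beta=T_k(b^o)=b^o$.

The variables $b_j^o-\beta_j$ for $j\in S$, and $A_j^{\mathrm T}(w-Ab^o)$ for $j\notin S$, are centred normal with variance at most $\sigma^2/\{n(1-\delta)\}$. A union bound shows that (4.11) holds with the probability stated in Part (b).

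Finally, for any $s$-sparse $\beta$, (4.11) holds at $w=tA\beta$ for all large $t$, so that $\hat\beta(tA\beta)=t\beta$. Together with Part (a), this gives (C1). □

## 5. Conclusion

With a fixed tuning parameter, the SCAD local minimizer of Li and Lin (2002) cannot be chosen continuously in any SSD so as to recover two large effects. In a singular design, a smooth concave penalty that permits such a choice for $s$ effects must keep a fraction $1-1/s$ of its initial slope. A data-driven threshold restores continuity and keeps the oracle property. In most two-level SSDs with enough runs, it does so with nearly the smallest possible variance inflation.

The lower bounds are worst-case statements about all responses or all effect sizes. They do not contradict the oracle property, or good performance of SCAD at a particular sparse model. Two questions remain open. The best constant in Theorem 2 is located only between $s$ and $2s$. The design attaining Theorem 1(a) has $d=n+1$ and is not two-level, so a stronger bound may hold for two-level designs with many more factors than runs.
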